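\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,parskip}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\tth}{\theta^*}
\newcommand{\hth}{\hat\theta}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\vol}{\operatorname{vol}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Multiscale Localization: Efficient Inference from Procedures That Are Valid Only at the True Parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

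\begin{abstract}
We study efficient estimation of a finite-dimensional parameter whose nuisance functions are indexed by the parameter itself. The usual constructions learn the nuisances at a preliminary estimate, and pay for doing so. Classical one-step theory needs that estimate to be $\sqrt N$-consistent. Localized debiased machine learning lets its error enter the rate conditions, and needs a learner that is accurate at a wrong parameter value. We show that these costs can be removed. Under standard regularity conditions, any procedure that reproduces the efficient score when told the true parameter can be converted, as a black box, into an efficient estimator. The conversion starts from a guess with an arbitrarily slow known rate, and runs the procedure on subsamples too small to distinguish the current guess from the truth. There are two main consequences. First, in identified, regular semiparametric models with a $\sigma$-compact parameter space, an efficient estimator exists if and only if efficient tests of point hypotheses exist, and the $\sqrt N$-consistent preliminary estimator assumed by Bickel, Schick and Klaassen is redundant. Second, an estimator of average treatment effects that is efficient for the outcome thresholded at its true quantile yields an efficient estimator of quantile treatment effects. In particular, quantile treatment effects are fully rate doubly robust, even if the outcome learner is accurate at that one threshold only.
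\end{abstract}

\section{Introduction}

In this paper, we study a parameter $\tth\in\R^d$ that solves an estimating equation
\begin{equation}\label{eq:ee}
P\,\psi\bigl(Z;\theta,\eta_1^*(Z;\theta),\eta_2^*(Z)\bigr)=0,
\end{equation}
given $N$ independent draws of $Z\sim P$. Both nuisance functions are unknown, and the first varies with $\theta$. \citet{kmu} observed that only the single function $\eta_1^*(\cdot\,;\tth)$ matters to first order. Their localized debiased machine learning (LDML) therefore learns $\eta_1^*$ at one initial guess.

Their observation raises a basic question. Imagine an oracle who is told $\tth$, but may use it only to estimate nuisances and evaluate the score. The oracle faces an ordinary problem, in which no nuisance depends on an unknown estimand. \emph{Whenever the oracle succeeds, can $\tth$ be estimated efficiently by someone who is not told its value?}

The known answers require more than the oracle does. LDML assumes that the learner is accurate at the initial guess, and it places a rate condition on that guess. The theory of \citet{bickel}, \citet{schick} and \citet{klaassen} assumes that a $\sqrt N$-consistent estimator is already available. With flexible nuisances, producing one is usually the main difficulty. There is also a reason to expect a negative answer. The structure that makes a nuisance learnable, such as sparsity, smoothness or a correct parametric form, may be present only at $\tth$. The oracle's procedure may then return nonsense as soon as its input is much farther than $N^{-1/2}$ from $\tth$.

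We show that the answer is positive. Our method, \emph{multiscale localization}, treats the oracle's procedure as a black box. It needs a starting value with some known rate, however slow, and it matches the oracle to first order (Theorem~\ref{thm:main}). The sample sizes of all its calls to the black box add up to less than $1.5N$ for large $N$. The same black box also yields confidence intervals (Theorem~\ref{thm:var}).

\subsection{Motivating Example: Quantile Treatment Effects}\label{sec:qte-intro}

Let $Z=(X,T,Y)$ consist of covariates, a binary treatment and the outcome $Y=Y(T)$, and assume that $Y(1)$ is independent of $T$ given $X$. Let $\tth$ be the $\gamma$-quantile of $Y(1)$, and let $f$ be the density of $Y(1)$ at $\tth$. Write
\[
\pi^*(x)=P(T=1\mid X=x),\qquad \mu(x;t)=P(Y\le t\mid X=x,T=1),\qquad \mu^*=\mu(\cdot\,;\tth).
\]
The efficient influence function is $-g/f$ \citep{firpo}, where
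\begin{equation}\label{eq:gq}
g(Z)=\frac{T}{\pi^*(X)}\bigl\{\ind[Y\le\tth]-\mu^*(X)\bigr\}+\mu^*(X)-\gamma .
\end{equation}
Here the oracle's task is to estimate the mean of the binary potential outcome $\ind[Y(1)\le\tth]$. This is the familiar average treatment effect (ATE) problem. If $\pi^*$ and $\mu^*$ are learned at rates $\rho_\pi,\rho_\mu\to0$, the oracle needs only $\rho_\pi\rho_\mu=o(N^{-1/2})$.

LDML needs $\rho_\pi(\rho_\mu+\rho_\theta)=o(N^{-1/2})$, where $\rho_\theta$ is the rate of the initial guess. With an inverse propensity weighted guess, this amounts to $\rho_\pi=o(N^{-1/4})$ however easy $\mu^*$ is to learn. We remove $\rho_\theta$ from the condition. More generally, we reduce the quantile treatment effect (QTE) to the ATE without opening the ATE estimator (Theorem~\ref{thm:qte}). Efficiency theorems for the ATE thus transfer to the QTE, with their hypotheses imposed at the true quantile alone. A converse also holds (Proposition~\ref{prop:converse}).

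\subsection{General Semiparametric Models}

The method does not rely on the form of \eqref{eq:ee}. In a general regular model, we prove that three statements are equivalent (Theorem~\ref{thm:iff}):
\begin{enumerate}[label=(\roman*)]
\item an efficient estimator exists;
\item a rough guess exists, and the efficient score statistic can be reproduced when $\theta$ is known;
\item a rough guess exists, and point hypotheses about $\theta$ can be tested efficiently.
\end{enumerate}
A rough guess is an estimator with a shrinking error bound. It exists automatically in identified models with a $\sigma$-compact parameter space (Proposition~\ref{prop:auto}). In general it cannot be replaced by a merely consistent estimator (Proposition~\ref{prop:counter}).

\paragraph{Notation.}
We write $\|\cdot\|$ for the maximum norm on $\R^d$ and for the matrix norm it induces, and $\B_M=[-M,M]^d$. The standard basis is $e_1,\dots,e_d$, and $\Phi$ is the standard normal distribution function. For a sample of size $m$, $\Pn_m$ is the empirical average and $\G_m=\sqrt m(\Pn_m-P)$. A sequence of laws $Q_m'$ is contiguous to $Q_m$ if $Q_m(A_m)\to0$ implies $Q'_m(A_m)\to0$. All maps are jointly measurable in the parameter and the data. Statistics may use independent randomization.

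\section{Method}

\subsection{Motivation}

A \emph{black box} is a sequence of statistics $S_m(t)=S_m(t;Z_1,\dots,Z_m)\in\R^d$, defined for all $t\in\R^d$. A typical one learns the nuisances as if $\theta=t$ and returns $\sqrt m$ times the cross-fitted average of $\psi$.

Suppose that the black box works at $t=\tth$. Then it also works at $t=\tth+h/\sqrt m$ for bounded $h$, because $m$ observations cannot reliably tell the two situations apart. Sections~\ref{sec:general} and~\ref{sec:incomplete} turn this into an expansion
\begin{equation}\label{eq:exp}
S_m(\tth+h/\sqrt m)=\G_m g+Jh+R_m(h),\qquad R_m(h)=o_P(1),
\end{equation}
with a mean-zero function $g$ and a nonsingular matrix $J$.

A guess with error $r$ is therefore safe to use on about $r^{-2}$ observations. A Newton step computed from that many observations again has error of order $r$, so a single step gains nothing. However, the step is asymptotically centered at $\tth$. The median of several independent steps halves the error, and then it is safe to use four times as many observations. We repeat this until we reach the full sample.

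\subsection{The Meta-Algorithm}

\begin{definition}[Rough guess]\label{def:rough}
A rough guess is a pair of statistics $(\tilde\theta_n,\tilde r_n)$, computed from $n$ observations, such that $P(\|\tilde\theta_n-\tth\|\le\tilde r_n)\to1$ and $\tilde r_n\to0$ in probability.
\end{definition}

For instance, an estimator with error $o_P(1/\log\log n)$ gives a rough guess.

\begin{definition}[Multiscale localization]\label{def:alg}
Let $L=\lfloor\log_4N\rfloor$ and assume $L\ge5$. Split the data into halves $\mathcal D_1$ and $\mathcal D_2$, with $|\mathcal D_2|=\lceil N/2\rceil$. A \emph{new block} consists of the next unused observations of $\mathcal D_2$. Each $\xi$ below is a new independent draw from the uniform law on $\B_1$.
\begin{enumerate}
\item Compute a rough guess $(\tilde\theta,\tilde r)$ from $\mathcal D_1$. Let $j_0$ be the largest integer $j\ge0$ with $4^j\le\min(\tilde r^{-2},N/L^2)$, or $0$ if there is none. Set $m_0=4^{j_0}$ and $t_{j_0}=\tilde\theta$.
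\item Set $u_0=\tilde\theta+\xi/\sqrt{m_0}$. On one new block of size $m_0$, compute the matrix $\hat J$ with columns
\[
\hat Je_k=S_{m_0}(u_0+e_k/\sqrt{m_0})-S_{m_0}(u_0).
\]
If $\hat J$ is singular, replace it by the identity.
\item For $j=j_0,\dots,L-1$:
\begin{enumerate}
\item On each of $L-j$ new blocks of size $4^j$, draw $u=t_j+2^{-j}\xi$ and compute the proposal $u-2^{-j}\hat J^{-1}S_{4^j}(u)$.
\item Let $t_{j+1}$ be the coordinatewise median of the proposals, clipped coordinatewise to the cube $t_j+2^{-j}\B_1$.
\end{enumerate}
\item Draw $u=t_L+\xi/\sqrt N$. Using all $N$ observations, return $\hth=u-N^{-1/2}\hat J^{-1}S_N(u)$.
\end{enumerate}
\end{definition}

Step 3 uses at most $N\sum_{k\ge1}k4^{-k}=4N/9$ observations and Step 2 uses at most $N/25$, so the blocks fit in $\mathcal D_2$. The sample sizes of all calls add up to at most $\{13/9+(d+1)/L^2\}N$.

\section{Theoretical Analysis}\label{sec:theory}

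We state the main result uniformly over a class $\mathcal P$ of distributions. The objects $\tth$, $g$ and $J$ may depend on $P$, and $R_m$ is defined by the first equality in \eqref{eq:exp}.

\begin{assumption}[Local expansion]\label{as:exp}
There is a constant $C\ge1$ such that the following hold.
\begin{enumerate}[label=\roman*.]
\item $Pg=0$ and $\|J^{-1}\|\le C$ for all $P\in\mathcal P$, and $\|g\|^2$ is uniformly integrable over $\mathcal P$.
\item For every $M<\infty$,
\[
\epsilon_m(M):=\sup_{P\in\mathcal P}\int_{\B_M}\E\bigl[1\wedge\|R_m(h)\|\bigr]\,dh\to0 .
\]
\end{enumerate}
\end{assumption}

For a single $P$, condition ii holds whenever $R_m(h)\to0$ in probability for each fixed $h$.

\begin{assumption}[Starting value]\label{as:rough}
Both limits in Definition~\ref{def:rough} hold uniformly over $\mathcal P$.
\end{assumption}

\begin{theorem}[Asymptotic behavior of multiscale localization]\label{thm:main}
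Under Assumptions~\ref{as:exp} and~\ref{as:rough}, uniformly over $P\in\mathcal P$,
\[
\sqrt N(\hth-\tth)=-J^{-1}\G_Ng+o_P(1).
\]
In particular, $\hth$ is asymptotically normal with covariance $\Sigma=J^{-1}P[gg^\top]J^{-\top}$.
\end{theorem}

The coordinatewise median of $\hth$ given the data has the same expansion, so the randomization can be removed.

\begin{remark}[What is not assumed]
There is no rate for $R_m$, and no continuity or entropy condition on $t\mapsto S_m(t)$. Nothing is required outside $O(m^{-1/2})$ neighborhoods of $\tth$. For example, $S_m(t)$ may vanish whenever $\|t-\tth\|>m^{-1/2}\log m$. Newton's method at the full sample size would then never move away from a slowly converging guess.
\end{remark}

\begin{remark}[The remainder condition is sharp]
The theorem is false if $R_m(h)=o_P(1)$ is weakened to $R_m(h)=O_P(1)$. The statistic $S_m\equiv0$ satisfies the weaker condition in every model. Yet there are H\"older models for missing data in which the mean can be estimated at a polynomial rate but not at rate $N^{-1/2}$ \citep{robins09}.
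\end{remark}

\begin{remark}[Models that change with $N$]
Suppose that $\mathcal P$ depends on $N$, and that $m_0\ge\underline m_N$ with probability tending to one for some $\underline m_N\to\infty$. The proof is unchanged if condition i holds uniformly in $N$ and condition ii holds uniformly over $\underline m_N\le m\le N$. Thus a black box that needs $\underline m_N$ observations before it begins to work needs a guess of radius about $\underline m_N^{-1/2}$.
\end{remark}

\section{Variance Estimation and Inference}\label{sec:var}

The black box need not reveal its influence function, so we estimate the variance from its fluctuations across blocks.

\begin{definition}[Variance estimator]
Take $L$ pairs of blocks of size $m_0$ from $\mathcal D_2$, all disjoint from each other. They may overlap the blocks of Definition~\ref{def:alg}. Let $\Delta_l$ be the difference between the two values of $S_{m_0}(u_0)$ in pair $l$. For $\zeta\in\R^d$, set
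\[
\hat\sigma_\zeta=\frac{\operatorname{median}_{l\le L}|\zeta^\top\hat J^{-1}\Delta_l|}{\sqrt2\,\Phi^{-1}(3/4)} .
\]
\end{definition}

\begin{theorem}\label{thm:var}
Under Assumptions~\ref{as:exp} and~\ref{as:rough}, $\hat\sigma_\zeta^2=\zeta^\top\Sigma\zeta+o_P(1)$ uniformly over $\mathcal P$. If $\zeta^\top\Sigma\zeta$ is bounded away from zero, then the interval $\zeta^\top\hth\pm\Phi^{-1}(1-\alpha/2)\hat\sigma_\zeta/\sqrt N$ covers $\zeta^\top\tth$ with probability tending to $1-\alpha$, uniformly over $\mathcal P$.
\end{theorem}

Polarization gives a consistent estimator of the whole matrix $\Sigma$. For quantiles, no separate density estimate is needed.

\section{Necessary and Sufficient Conditions for Efficient Estimation}\label{sec:general}

We write a general model as a union of paths $\{P_{t,\nu}:t\in\Theta_\nu\}$, where $\Theta_\nu\subset\R^d$ is open and the estimand equals $t$ under $P_{t,\nu}$. The index $\nu$ is arbitrary, and paths may overlap. In the usual semiparametric setting, $\nu$ is the nuisance parameter. Let $\varphi_{t,\nu}$ be the influence function that we wish to attain. The efficient one is the case of main interest.

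\begin{assumption}[Regular paths]\label{as:path}
For each $\nu$, the path has densities $p_{t,\nu}$ with respect to a $\sigma$-finite measure, and the following hold at every $t\in\Theta_\nu$.
\begin{enumerate}[label=\roman*.]
\item The path is differentiable in quadratic mean, with score $\dot\ell_{t,\nu}$.
\item $P_{t,\nu}\varphi_{t,\nu}=0$ and $P_{t,\nu}[\varphi_{t,\nu}\dot\ell_{t,\nu}^\top]=I$.
\item The map $t\mapsto\varphi_{t,\nu}\sqrt{p_{t,\nu}}$ takes values in $L_2$ and is continuous.
\end{enumerate}
\end{assumption}

These are the usual conditions of one-step theory \citep[Section~25.8]{vdv}. Condition ii makes $\Sigma_{t,\nu}=P_{t,\nu}[\varphi_{t,\nu}\varphi_{t,\nu}^\top]$ nonsingular.

We say that a property of a procedure holds \emph{under the null} if it holds for every $\nu$, every $\theta\in\Theta_\nu$ and every sequence $t=t_m=\theta+O(m^{-1/2})$, when the data are drawn from $P_{t,\nu}$ and the procedure is given that same $t$. The procedure is thus always told the truth. Fix $\alpha\in(0,1)$, and let $c_\alpha$ be the upper $\alpha$-quantile of $\chi^2_d$.

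\begin{theorem}[Estimation is equivalent to testing]\label{thm:iff}
Under Assumption~\ref{as:path}, the following are equivalent.
\begin{itemize}
\item[(E)] There is an estimator with $\sqrt N(\hth-\theta)=\sqrt N\,\Pn_N\varphi_{\theta,\nu}+o_P(1)$ under every $P_{\theta,\nu}$.
\item[(S)] There is a rough guess valid under every $P_{\theta,\nu}$, and there are statistics such that, under the null,
\[
S_m(t)=\Gamma_{t,\nu}\sqrt m\,\Pn_m\varphi_{t,\nu}+o_P(1).
\]
Here the matrices $\Gamma_{t,\nu}$ are nonsingular, continuous in $t$, and possibly unknown.
\item[(T)] There is a rough guess valid under every $P_{\theta,\nu}$, and there are tests $\tau_m(t)\in\{0,1\}$ such that, under the null, with probability tending to one,
\[
\tau_m(t)=\ind\bigl[m(\Pn_m\varphi_{t,\nu})^\top\Sigma_{t,\nu}^{-1}(\Pn_m\varphi_{t,\nu})>c_\alpha\bigr].
\]
\end{itemize}
\end{theorem}

When $\varphi$ is the efficient influence function, the test in (T) is the efficient score test, whose optimality is studied by \citet{chs}. Only its decisions are used, so the test statistic need not be available.

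The guarantees in (S) and (T) hold along drifting sequences, as in the classical theory. Even this can be dropped, at the cost of a null set.

\begin{theorem}[Pointwise guarantees]\label{thm:ae}
The equivalence in Theorem~\ref{thm:iff} remains true if (S) and (T) are required only for constant sequences $t_m=\theta$, and all three statements are required, for each $\nu$, only at Lebesgue-almost every $\theta\in\Theta_\nu$.
\end{theorem}

In most models the rough guess is not an additional requirement.

\begin{proposition}[Rough guesses from identification]\label{prop:auto}
Suppose that $Z$ is Euclidean and that $P_{t,\nu}=P_{t',\nu'}$ implies $t=t'$. Suppose also that the set of pairs $(t,\nu)$ is a countable union of compact metric spaces, on each of which $t$ is continuous and $P_{t,\nu}$ is weakly continuous. Then there is a rough guess valid under every $P_{\theta,\nu}$.
\end{proposition}

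For example, the H\"older functions on a cube, with unknown exponent and unknown radius, form a countable union of compact sets in the uniform norm.

\begin{corollary}[No preliminary estimator is needed]\label{cor:klaassen}
Assume Assumption~\ref{as:path} and the conditions of Proposition~\ref{prop:auto}. Let $\ell_{t,\nu}=\Gamma_{t,\nu}\varphi_{t,\nu}$, with $\Gamma_{t,\nu}$ as in (S). Suppose that there are estimators $\hat\ell_m(\cdot\,;t)$ such that, under the null,
\begin{equation}\label{eq:nobias}
P_{t,\nu}\|\hat\ell_m(\cdot\,;t)-\ell_{t,\nu}\|^2=o_P(1),\qquad
\sqrt m\,P_{t,\nu}\hat\ell_m(\cdot\,;t)=o_P(1).
\end{equation}
Then (E) holds.
\end{corollary}

With $\ell_{t,\nu}$ the efficient score, \eqref{eq:nobias} is the classical pair of consistency and no-bias conditions. The classical theorem derives (E) from \eqref{eq:nobias} \emph{together with a $\sqrt N$-consistent estimator}. Corollary~\ref{cor:klaassen} shows that this last hypothesis is redundant. Outside the scope of Proposition~\ref{prop:auto}, it can be weakened to a rough guess, but not to consistency.

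\begin{proposition}[Consistency is not enough]\label{prop:counter}
There is a model satisfying Assumption~\ref{as:path} that has a consistent estimator of $\theta$ and statistics $S_m$ as in (S), but in which (E) fails, even in the almost-everywhere form of Theorem~\ref{thm:ae}.
\end{proposition}

\section{Estimating Equations with Incomplete Data}\label{sec:incomplete}

\subsection{Theoretical Analysis}

In causal and missing data problems, the black box often sees the data only through a known transformation $D(Z;t)$. A guarantee at a single distribution is then enough, and no model has to be specified.

Let $Q_t$ be the law of $D(Z;t)$ under $P$. Let $A_m$ be any algorithm that takes $m$ transformed observations, and write $A_m[t]\in\R^d$ for its output on $D(Z_1;t),\dots,D(Z_m;t)$. The algorithm is not given $t$ itself.

\begin{theorem}[Black boxes on transformed data]\label{thm:transform}
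Let $g_t(Z)=a(D(Z;t))+V(t)$, where $V$ is known and $a$ may be unknown. Assume the following.
\begin{enumerate}[label=\roman*.]
\item $A_m[\tth]=\Pn_m a(D(Z;\tth))+o_P(m^{-1/2})$.
\item The map $t\mapsto g_t\in L_2(P)$ is continuous at $\tth$. The map $t\mapsto Pg_t$ vanishes at $\tth$ and has a nonsingular derivative $J$ there.
\item For every $h$, the sequence $Q^m_{\tth+h/\sqrt m}$ is contiguous to $Q^m_{\tth}$.
\end{enumerate}
Then $S_m(t)=\sqrt m\{A_m[t]+V(t)\}$ satisfies Assumption~\ref{as:exp} with $\mathcal P=\{P\}$ and $g=g_{\tth}$. Given a rough guess, the conclusions of Theorems~\ref{thm:main} and~\ref{thm:var} therefore hold.
\end{theorem}

Consider a complete-data equation $\E U(Y(1);\theta)+V(\theta)=0$, as in \citet{kmu}. Take $D(Z;t)=(X,T,TU(Y;t))$ and
\begin{equation}\label{eq:a}
a(D(Z;t))=\eta^*(X)+\frac{TU(Y;t)-T\eta^*(X)}{\pi^*(X)},\qquad \eta^*(X)=\E[U(Y;\tth)\mid X,T=1].
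\end{equation}
Then $g_t$ is their localized estimating function, and $Pg_t=\E U(Y(1);t)+V(t)$. Condition i says that $A_m$ efficiently estimates the mean of the one potential outcome $U(Y(1);\tth)$.

For expectiles and conditional value at risk, $U$ can be written as a function of $y-t_1$, where $t_1$ is the first coordinate of $t$. Contiguity passes to functions of the data. So condition iii holds whenever the laws of $(X,Y-t_1)$ given $T=1$ are differentiable in quadratic mean in $t_1$. Quantiles need only a local condition, which we give next.

\subsection{Quantiles}

We return to the setting of Section~\ref{sec:qte-intro}, with $D(Z;t)=(X,T,T\ind[Y\le t])$ and $V=-\gamma$. The next assumption consists of overlap and smoothness conditions of the kind used by \citet{kmu}. It imposes no structure in $x$.

\begin{assumption}\label{as:q}
For a known $\varepsilon>0$, $\pi^*\ge\varepsilon$. On a fixed neighborhood of $\tth$, the map $t\mapsto\mu(X;t)$ is almost surely twice differentiable, with both derivatives bounded by a constant. Finally, $f>0$.
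\end{assumption}

\begin{lemma}\label{lem:contig}
Under Assumption~\ref{as:q}, $Q^m_{t_m}$ is contiguous to $Q^m_{\tth}$ whenever $t_m=\tth+O(m^{-1/2})$.
\end{lemma}

We next build a rough guess. Consider two learners that map transformed observations to functions $\hat\pi\in[\varepsilon,1]$ and $\hat\mu\in[0,1]$. Let $\delta_{\pi,m}$ and $\delta_{\mu,m}$ be their random $L_2(P)$ distances from $\pi^*$ and $\mu^*$ when they are trained on $m$ observations \emph{labeled at the true quantile}.

\begin{definition}[Balanced initial estimator]\label{def:bal}
Given $n$ observations, use $m=\lceil\sqrt n\rceil$ of them to fit $\hat\pi$, and to fit $\hat\mu_t$ with labels $\ind[Y\le t]$ for each $t$ in $\mathcal T=m^{-1/2}\mathbb Z\cap[-\log n,\log n]$. Let $\Pn'$ average over the other $n-m$ observations. Let $\hat w$ be the Euclidean projection of the vector $(1/\hat\pi(X_i))_i$ onto
\[
\mathcal W=\Bigl\{w\in[1,1/\varepsilon]^{n-m}:\ \bigl|\Pn'[(Tw-1)\hat\mu_t]\bigr|\le n^{-1/4}\text{ for all }t\in\mathcal T\Bigr\}.
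\]
Return $\tilde\theta=\inf\{t:\Pn'[T\hat w\,\ind[Y\le t]]\ge\gamma\}$, or $0$ if this is undefined or infinite.
\end{definition}

\begin{proposition}[A doubly robust rough guess]\label{prop:bal}
Suppose that Assumption~\ref{as:q} holds and that $\min(\delta_{\pi,m},\delta_{\mu,m})=O_P(r_m)$ for some $r_m\to0$. Then $\tilde\theta-\tth=O_P(r_m+n^{-1/4})$. If $r_m$ is known, then $\tilde\theta$ and $\tilde r=(r_m+n^{-1/4})^{1/2}$ form a rough guess.
\end{proposition}

\begin{theorem}[Quantiles from means]\label{thm:qte}
Suppose that Assumption~\ref{as:q} holds, together with one of the following.
\begin{enumerate}[label=(\alph*)]
\item The algorithm $A_m$ satisfies $\sqrt m(A_m[\tth]-\gamma)=\G_mg+o_P(1)$ with $g$ as in \eqref{eq:gq}, and $\min(\delta_{\pi,m},\delta_{\mu,m})=O_P(r_m)$ for a known $r_m\to0$.
\item We have $\delta_{\pi,m}+\delta_{\mu,m}=o_P(1)$ and $\delta_{\pi,m}\delta_{\mu,m}=o_P(m^{-1/2})$. In this case, let $A_m$ be the two-fold cross-fitted average of \eqref{eq:a} with the learned nuisances, and let $r_m=m^{-1/4}$.
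\end{enumerate}
Apply Definition~\ref{def:alg} to $S_m(t)=\sqrt m(A_m[t]-\gamma)$, with the rough guess of Proposition~\ref{prop:bal}. Then
\[
\sqrt N(\hth-\tth)=-f^{-1}\G_Ng+o_P(1),
\]
so $\hth$ is efficient. The interval of Theorem~\ref{thm:var} has asymptotically exact coverage.
\end{theorem}

For the QTE, impose the same conditions on both arms, stack the two black boxes, and take $\zeta=(1,-1)^\top$.

Case (b) is exactly the usual condition for the ATE. It allows $\hat\pi$ to converge arbitrarily slowly when $\mu^*$ is parametric. Case (a) also covers estimators that succeed when the product condition fails, such as those based on double cross-fitting \citep{nr} or higher-order influence functions \citep{liu}. Their smoothness conditions in $x$ are needed for $\pi^*$ and $\mu^*$, but not for $\mu(\cdot\,;t)$ at any other $t$.

\begin{remark}[Local quantiles]
With a binary instrument $W$, take $D(Z;t)=(X,W,T,T\ind[Y\le t])$, and let $A_m$ estimate the average effect of $W$ on $T(\ind[Y\le t]-\gamma)$. Under the usual instrument conditions, this effect is the share of compliers times $F_c(t)-\gamma$, where $F_c$ is the distribution function of $Y(1)$ among compliers. The proof of Lemma~\ref{lem:contig}, with $(X,W)$ in place of $X$, gives condition iii of Theorem~\ref{thm:transform} under the corresponding smoothness in $t$.
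\end{remark}

The reduction also runs in the other direction. Let $\mathcal M$ be any set of laws of $(X,T,TB)$ with $B$ binary and $\pi^*\ge\varepsilon$. Write $b(x)=\E[B\mid X=x,T=1]$ and $\beta=\E b(X)$.

\begin{proposition}[Means from quantiles]\label{prop:converse}
Suppose that $\mathcal M$ is closed under replacing $b$ by $cb$ for $c\in(0,1)$. Suppose that some estimator based on $(X,T,TY)$ has the expansion in Theorem~\ref{thm:qte} whenever Assumption~\ref{as:q} holds and $Q_{\tth}\in\mathcal M$. Then some estimator of $\beta$ is asymptotically linear with influence function $T(B-b)/\pi^*+b-\beta$ at every law in $\mathcal M$ with $\beta>\gamma$.
\end{proposition}

\section{Related Literature}

\paragraph{Construction of efficient estimators.}
\citet{bickel} and \citet{schick} construct efficient estimators from an estimated score and a $\sqrt N$-consistent start. \citet{klaassen} shows that conditions of the form \eqref{eq:nobias} are also necessary, and \citet{fhps} study constructions without sample splitting. \citet{cheng} allows a start with a polynomial rate and iterates at the full sample size. That analysis controls the nuisance estimator, or the criterion function, at parameter values much farther than $N^{-1/2}$ from the truth. To our knowledge, no earlier general result removes the $\sqrt N$-consistent start while assuming only guarantees under the null.

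\paragraph{Efficient estimation of QTE.}
\citet{firpo} uses sieve propensity scores. \citet{bcfh} and \citet{diaz} estimate the whole conditional distribution. Fitting the nuisance at a preliminary estimate was mentioned by \citet{rrz} and developed for machine learning by \citet{kmu}. \citet{zlz} relax the condition on the initial estimator by deriving higher-order estimating equations, and their H\"older conditions for the QTE nearly match those for the ATE. Each of these papers analyzes a particular type of estimator, whereas Theorem~\ref{thm:qte} transfers the conditions of an arbitrary ATE estimator.

\paragraph{Sources of the ingredients.}
Contiguity, one-step estimation and finite differences at the local scale are due to Le Cam \citep{ly}, and our random perturbations play the role of his discretization. Amplification by medians goes back to \citet{ny}. Refining an estimate as the sample grows appears, for smooth criteria, in \citet{fabian} and \citet{mokhtari}. \citet{vovk} uses successive localization to study superefficiency. Estimators are built from tests by \citet{hl} and \citet{lecam}. Theorem~\ref{thm:ae} is in the spirit of the almost-everywhere convolution theorem \citep[Section~8.6]{vdv}. The selection rule in Proposition~\ref{prop:auto} follows \citet{dp}, and Definition~\ref{def:bal} borrows the balancing of several fitted regressions from \citet{hw}.

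\section{Conclusion}

Under standard regularity conditions and given a rough guess, the dependence of nuisances on a finite-dimensional estimand has no first-order cost. It is enough to solve the problem with the estimand known. This makes efficient estimation equivalent to efficient testing, and it reduces quantile treatment effects to average treatment effects.

The results are asymptotic. The constants in Definition~\ref{def:alg} were chosen to keep the proof short, and we have not studied finite-sample performance. The dimension $d$ is fixed, and the results of Sections~\ref{sec:general} and~\ref{sec:incomplete} are pointwise in the distribution. Estimands of growing or infinite dimension are not covered, because their estimation error typically exceeds the radius within which contiguity holds.

\appendix
\section{Proofs}

\subsection{Proofs for Section~\ref{sec:theory}}

We repeatedly use the following bound. Let $h_0$ be a random vector, which may depend on the data that enter $R_m$. Let $\xi$ be uniform on $\B_1$ and independent of both. Integrating over $\xi$ first gives
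\begin{equation}\label{eq:dither}
\E\Bigl[\bigl(1\wedge\|R_m(h_0+\xi)\|\bigr)\ind[h_0\in\B_M]\Bigr]
\le2^{-d}\,\E\int_{\B_{M+1}}1\wedge\|R_m(h)\|\,dh\le\epsilon_m(M+1).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
All limits are uniform over $\mathcal P$. By Assumption~\ref{as:rough}, there is a deterministic sequence $\underline j_N\to\infty$ such that the event
\[
E_0=\{j_0\ge\underline j_N,\ \|\tilde\theta-\tth\|\le2^{-j_0}\}
\]
has probability tending to one. This event depends only on $\mathcal D_1$.

\textbf{Step I: the Jacobian.}
Condition on $\mathcal D_1$ and work on $E_0$. Then $m_0$ is fixed, and $h_0=\sqrt{m_0}(\tilde\theta-\tth)$ lies in $\B_1$. The term $\G_{m_0}g$ cancels in the finite differences, so the $k$th of them equals
\[
Je_k+R_{m_0}(h_0+e_k+\xi)-R_{m_0}(h_0+\xi).
\]
By \eqref{eq:dither}, both remainders are $o_P(1)$. Since $\|J^{-1}\|\le C$, we obtain $\hat J=J+o_P(1)$, $\hat J^{-1}=J^{-1}+o_P(1)$ and $\hat J^{-1}J=I+o_P(1)$. Hence
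\[
E_1=E_0\cap\bigl\{\|\hat J^{-1}\|\le2C,\ \|I-\hat J^{-1}J\|\le1/16\bigr\}
\]
has probability tending to one.

\textbf{Step II: each level halves the error.}
Condition on everything used before level $j$. Suppose that $E_1$ holds and that $\|t_j-\tth\|\le2^{-j}$. The proposals at level $j$ are conditionally independent. For one of them, put $m=4^j$ and $h=2^j(u-\tth)\in\B_2$. By \eqref{eq:exp},
\begin{equation}\label{eq:prop}
2^j(\text{proposal}-\tth)=(I-\hat J^{-1}J)h-\hat J^{-1}\G_mg-\hat J^{-1}R_m(h).
\end{equation}
The first term has norm at most $1/8$. The block is new, so \eqref{eq:dither} applies conditionally. By Markov's inequality, the last term has norm at most $1/8$ except with probability at most $16C\epsilon_m(2)$.

Each coordinate of the middle term has the form $\G_m(v^\top g)$, where $v$ is conditionally fixed and $\sum_k|v_k|\le2C$. The variables $v^\top g$ have uniformly integrable squares, and their variances are at most a constant $\sigma^2>0$. Define $\kappa>0$ by $1-\Phi(1/(4\sigma))=1/2-2\kappa$. Applying Lindeberg's theorem along subsequences on which the variance converges gives
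\[
\limsup_{m\to\infty}\ \sup_{P,v}P\bigl(\G_m(v^\top g)>1/4\bigr)\le1/2-2\kappa .
\]
Thus, for all large $N$ and all $j\ge\underline j_N$, each coordinate of \eqref{eq:prop} exceeds $1/2$ with conditional probability at most $1/2-\kappa$. The same bound holds for falling below $-1/2$.

A median can exceed a value only if at least half of the proposals do. Hoeffding's inequality therefore shows that the coordinatewise median is within $2^{-j-1}$ of $\tth$, except with conditional probability at most $2d\exp\{-2\kappa^2(L-j)\}$. Clipping does not increase the error, because the cube $t_j+2^{-j}\B_1$ contains $\tth$. So $\|t_{j+1}-\tth\|\le2^{-j-1}$, with the same bound on the failure probability.

\textbf{Step III: $\sqrt N$-consistency.}
Fix an integer $K$. For large $N$ we have $j_0\le L-K$, because $4^{j_0}\le N/L^2$. Summing over the first level at which Step II fails gives
\[
P\bigl(\|t_{L-K}-\tth\|>2^{K-L}\bigr)\le o(1)+2d\sum_{k>K}e^{-2\kappa^2k}.
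\]
Clipping guarantees $\|t_{j+1}-t_j\|\le2^{-j}$ at every level. Hence, outside this event,
\[
\|t_L-\tth\|\le3\cdot2^{K-L}\le6\cdot2^K/\sqrt N .
\]
Letting $K\to\infty$ shows that $t_L-\tth=O_P(N^{-1/2})$.

\textbf{Step IV: linearization.}
Let $h=\sqrt N(t_L-\tth)+\xi$, which is $O_P(1)$. The bound \eqref{eq:dither} allows $t_L$ to depend on the data, so $R_N(h)=o_P(1)$. Therefore
\[
\sqrt N(\hth-\tth)=(I-\hat J^{-1}J)h-\hat J^{-1}\G_Ng-\hat J^{-1}R_N(h)=-J^{-1}\G_Ng+o_P(1).\qedhere
\]
\end{proof}

\subsection{Proofs for Section~\ref{sec:var}}

\begin{proof}[Proof of Theorem~\ref{thm:var}]
The blocks fit in $\mathcal D_2$, since $2Lm_0\le2N/L\le N/2$. Condition on $\mathcal D_1$ and work on $E_0$. Let $W_l$ be the difference between the two values of $\zeta^\top J^{-1}\G_{m_0}g$ in pair $l$. The $W_l$ are independent and identically distributed. By Lindeberg's theorem, their law is within $o(1)$ of $\mathcal N(0,2\zeta^\top\Sigma\zeta)$ in the L\'evy metric. Since $L\to\infty$, their empirical distribution is within $o_P(1)$ of that normal law.

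The drift $Jh$ cancels within each pair. By \eqref{eq:dither} and Step I above,
\[
\E\Bigl[\frac1L\sum_{l=1}^L1\wedge|\zeta^\top\hat J^{-1}\Delta_l-W_l|\Bigr]\to0 .
\]
So the empirical distribution of the $\zeta^\top\hat J^{-1}\Delta_l$ has the same approximation. The absolute value of a $\mathcal N(0,2s^2)$ variable has the unique median $\sqrt2\,s\,\Phi^{-1}(3/4)$, and $\zeta^\top\Sigma\zeta$ is bounded over $\mathcal P$. This proves uniform consistency. Coverage follows from Theorem~\ref{thm:main}, Lindeberg's theorem and Slutsky's lemma.
\end{proof}

\subsection{Proofs for Section~\ref{sec:general}}

We fix $\nu$ and drop it from the notation when possible. The following lemma is standard, and we include its proof for completeness.

\begin{lemma}\label{lem:shift}
Under Assumption~\ref{as:path}, let $t_m=\theta+h_m/\sqrt m$ with $h_m$ bounded. Then $P_{t_m}^m$ and $P_\theta^m$ are mutually contiguous, $\Sigma_{t_m}\to\Sigma_\theta$, and under either sequence of laws
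\[
\sqrt m\,\Pn_m\varphi_{t_m}=\sqrt m\,\Pn_m\varphi_\theta-h_m+o_P(1).
\]
\end{lemma}

\begin{proof}
By passing to subsequences, we may assume $h_m\to h$. Mutual contiguity follows from differentiability in quadratic mean \citep[Theorem~7.2 and Example~6.5]{vdv}. Condition iii gives $\Sigma_{t_m}\to\Sigma_\theta$.

Let $q$ be a bounded $\R^d$-valued function with $P_\theta q=0$. Conditions i and iii give
\[
\sqrt m\,P_{t_m}q\to P_\theta[q\dot\ell_\theta^\top]h,\qquad
P_{t_m}\|\varphi_{t_m}-q\|^2\to P_\theta\|\varphi_\theta-q\|^2 .
\]
Choose such functions $q_m$ converging to $\varphi_\theta$ in $L_2(P_\theta)$, slowly enough that $\sqrt m\,P_{t_m}q_m\to h$ and $P_{t_m}\|\varphi_{t_m}-q_m\|^2\to0$. By Chebyshev's inequality, $\sqrt m\,\Pn_m(\varphi_{t_m}-q_m)\to-h$ in probability under $P_{t_m}$, and $\sqrt m\,\Pn_m(q_m-\varphi_\theta)\to0$ in probability under $P_\theta$. By contiguity, both limits hold under both sequences. Adding them proves the claim.
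\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
\textbf{(S) implies (E).}
Take $P=P_\theta$ and fix $h$. By (S) and Lemma~\ref{lem:shift}, under $P$,
\[
S_m(\theta+h/\sqrt m)=\Gamma_\theta(\G_m\varphi_\theta-h)+o_P(1).
\]
Thus Assumption~\ref{as:exp} holds with $g=\Gamma_\theta\varphi_\theta$ and $J=-\Gamma_\theta$. The estimator of Definition~\ref{def:alg} does not depend on $(\theta,\nu)$, so Theorem~\ref{thm:main} gives (E).

\textbf{(T) implies (E).}
We build a black box from the tests. Given $t$, let
\[
\mathcal A=\{s\in\R^d:\tau_m(t+s/\sqrt m)=0\},\qquad v(k)=\vol(\mathcal A\cap\B_k).
\]
Let $k^*$ be the smallest positive integer $k$ such that
\begin{equation}\label{eq:stop}
v(k)\ge1/k\quad\text{and}\quad v(3k)\le(1+2^{-d-1})v(k).
\end{equation}
Let $S_m(t)$ be the centroid of $\mathcal A\cap\B_{4k^*}$, or $0$ if there is no such $k$.

Take $P=P_\theta$ and $t=\theta+h/\sqrt m$. Let $\mathcal E$ be the translate of the ellipsoid $\{s:s^\top\Sigma_\theta^{-1}s\le c_\alpha\}$ that is centered at $\G_m\varphi_\theta-h$. For each fixed $s$, statement (T) and Lemma~\ref{lem:shift} show that $\ind[s\in\mathcal A]=\ind[s\in\mathcal E]$ with probability tending to one. Here we use that the quadratic form has a continuous limit law. By Fubini's theorem,
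\begin{equation}\label{eq:symdiff}
\vol\bigl((\mathcal A\,\triangle\,\mathcal E)\cap\B_M\bigr)=o_P(1)\quad\text{for every }M.
\end{equation}

Fix $\epsilon>0$. The ellipsoid $\mathcal E$ has a fixed shape and a tight center. So we can choose $K$ such that $\vol(\mathcal E)\ge2/K$, and $\mathcal E\subset\B_K$ with probability at least $1-\epsilon$. The following statements hold with probability at least $1-\epsilon-o(1)$. By \eqref{eq:symdiff}, the value $k=K$ satisfies \eqref{eq:stop}, so $k^*\le K$. Since $v(k^*)\ge1/K$, the set $\mathcal E\cap\B_{k^*}$ is nonempty.

Suppose that $\mathcal E\not\subset\B_{4k^*}$. By convexity, $\mathcal E$ contains a point $x$ with $\|x\|=4k^*$. Then
\[
\tfrac12x+\tfrac12(\mathcal E\cap\B_{k^*})\subset\mathcal E\cap(\B_{3k^*}\setminus\B_{k^*}),
\]
so $v(3k^*)\ge(1+2^{-d})v(k^*)-o_P(1)$. This contradicts \eqref{eq:stop}, because $v(k^*)\ge1/K$. Hence $\mathcal E\subset\B_{4k^*}$, and by \eqref{eq:symdiff} the centroid is within $o_P(1)$ of the center of $\mathcal E$.

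Since $\epsilon$ was arbitrary, $S_m(\theta+h/\sqrt m)=\G_m\varphi_\theta-h+o_P(1)$. Theorem~\ref{thm:main} gives (E).

\textbf{(E) implies (S) and (T).}
Let $\hth_m$ be the estimator in (E). Then $(\hth_n,n^{-1/4})$ is a rough guess. Put $S_m(t)=\sqrt m(\hth_m-t)$. By Lemma~\ref{lem:shift}, (S) holds with $\Gamma=I$. This black box satisfies Assumption~\ref{as:exp}, so Theorem~\ref{thm:var} provides an estimator $\hat\Sigma$ that is consistent under $P_\theta$, and hence under $P_{t_m}$. The test $\ind[S_m(t)^\top\hat\Sigma^{-1}S_m(t)>c_\alpha]$, defined arbitrarily when $\hat\Sigma$ is singular, then satisfies (T).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ae}]
The proof that (E) implies (S) and (T) works at each $\theta$ separately. For the converses, fix $\nu$. Under (S), let
\[
d_m(t)=\E_t\bigl[1\wedge\|S_m(t)-\Gamma_t\sqrt m\,\Pn_m\varphi_t\|\bigr].
\]
Under (T), let $d_m(t)$ be the $P_t$-probability that the equality in (T) fails. In both cases, $\bar d_k=\sup_{m\ge k}d_m$ decreases to zero almost everywhere.

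Almost every $\theta$ is a Lebesgue point of every $\bar d_k$ and satisfies $\bar d_k(\theta)\to0$. At such a point, for all $k$ and $M$,
\[
\limsup_{m\to\infty}\int_{\B_M}d_m(\theta+h/\sqrt m)\,dh\le(2M)^d\,\bar d_k(\theta).
\]
So the integral tends to zero. Every subsequence therefore has a further subsequence along which $d_m(\theta+h/\sqrt m)\to0$ for almost every $h\in\R^d$.

Along that subsequence, apply Lemma~\ref{lem:shift} at each such $h$, and then use dominated convergence. This gives Assumption~\ref{as:exp}.ii under (S), and \eqref{eq:symdiff} under (T). Since the first subsequence was arbitrary, these limits hold along the full sequence. The rest of the proof of Theorem~\ref{thm:iff} applies unchanged.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:auto}]
Let $\mathcal K_1,\mathcal K_2,\dots$ be the compact spaces. Let $\varrho$ be the L\'evy metric, which metrizes weak convergence and is at most the uniform distance between distribution functions. Then $\varrho(\Pn_n,P)<n^{-1/4}$ with probability tending to one.

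Let $\hat k$ be the first $k$ for which
\[
\mathcal C_k=\{t:(t,\nu)\in\mathcal K_k\text{ and }\varrho(\Pn_n,P_{t,\nu})<n^{-1/4}\text{ for some }\nu\}
\]
is nonempty. Let $\tilde\theta$ be a point of $\mathcal C_{\hat k}$, and let $\tilde r$ be the diameter of that set. Both can be computed from a countable dense subset of $\mathcal K_{\hat k}$, which makes them measurable. Define them arbitrarily if there is no such $k$.

Let $k^*$ be the first $k$ such that $\mathcal K_k$ contains a pair with law $P=P_{\theta,\nu}$. For $k<k^*$, the laws indexed by $\mathcal K_k$ form a compact set at positive distance from $P$. Hence, with probability tending to one, $\hat k=k^*$ and $\theta\in\mathcal C_{\hat k}$. On the same event, every $t\in\mathcal C_{\hat k}$ comes from a pair in $\mathcal K_{k^*}$ whose law is within $2n^{-1/4}$ of $P$. Any limit point of such pairs has law $P$, and so has first coordinate $\theta$. By compactness, $\tilde r\to0$ in probability.
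\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:klaassen}]
Split the $m$ observations into two folds. Let $S_m(t)$ be $\sqrt m$ times the average of $\hat\ell(Z_i;t)$, with $\hat\ell$ trained on the fold that does not contain $Z_i$. Conditionally on a training fold, the other fold's contribution to $S_m(t)-\sqrt m\,\Pn_m\ell_t$ has mean and variance $o_P(1)$, by \eqref{eq:nobias}. With Proposition~\ref{prop:auto}, this gives (S), and Theorem~\ref{thm:iff} gives (E).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Let $\nu$ range over all laws on the positive integers. Let $s(\nu)$ be the reciprocal of the size of its support, with $s(\nu)=0$ if the support is infinite. Under $P_{t,\nu}$, let $Z=(Y,K)$, where $Y\sim\mathcal N(t+s(\nu),1)$ and $K\sim\nu$ are independent. Assumption~\ref{as:path} holds with $\varphi_{t,\nu}=\dot\ell_{t,\nu}=Y-t-s(\nu)$.

The estimator $\bar Y-1/\#\{K_1,\dots,K_N\}$ is consistent, where $\#$ counts distinct values. When $t$ is known, let $\hat s$ be the first term of the list $0,1,\frac12,\frac13,\dots$ that lies within $m^{-1/4}$ of $\bar Y-t$, or $0$ if there is none. Under the null, $\hat s=s(\nu)$ with probability tending to one. So $S_m(t)=\sqrt m(\bar Y-t-\hat s)$ has the expansion in (S).

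Suppose that $\hth$ satisfies (E) for every $\nu$ at almost every $\theta$, and put $\tilde s_N=\bar Y-\hth$. Draw the mean of $Y$ uniformly from $[0,1]$, and write $\Pr_\nu$ for the resulting law of the data. The $Y$-sample is then independent of the $K$-sample, and its law does not depend on $\nu$. By dominated convergence,
\begin{equation}\label{eq:srate}
\Pr\nolimits_\nu\bigl(|\tilde s_N-s(\nu)|\le N^{-1/4}\bigr)\to1\quad\text{for every }\nu.
\end{equation}

Let $\nu_1$ be the point mass at $1$, and let $N_0=0$. Given $\nu_k$ with support $\{1,\dots,k\}$, use \eqref{eq:srate} to choose $N_k>N_{k-1}$ such that $\Pr_{\nu_k}(\tilde s_{N_k}>N_k^{-1/4})\ge3/4$. Obtain $\nu_{k+1}$ by mixing $\nu_k$ with the point mass at $k+1$, giving the latter weight $2^{-k}/(4N_k)$.

The laws $\nu_k$ converge to a law $\nu$ with infinite support, and $\TV(\nu,\nu_k)\le1/(4N_k)$. Therefore $\Pr_\nu(\tilde s_{N_k}>N_k^{-1/4})\ge1/2$ for every $k$. Since $s(\nu)=0$, this contradicts \eqref{eq:srate}.
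\end{proof}

\subsection{Proofs for Section~\ref{sec:incomplete}}

\begin{proof}[Proof of Theorem~\ref{thm:transform}]
Fix $h$ and let $t_m=\tth+h/\sqrt m$. The quantity $\sqrt m(A_m-\Pn_ma)$ is a function of the transformed sample alone, apart from independent randomization. It tends to zero in probability under $Q_{\tth}^m$ by condition i, and hence under $Q_{t_m}^m$ by condition iii. Thus
\[
S_m(t_m)=\sqrt m\,\Pn_mg_{t_m}+o_P(1)
=\G_mg+\G_m(g_{t_m}-g)+\sqrt m\,Pg_{t_m}+o_P(1).
\]
By condition ii, the second term has vanishing variance and the third converges to $Jh$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:contig}]
Let $C$ bound the two derivatives on $[\tth-r,\tth+r]$, where $r\le1$. Fix $x$. Write $p=\mu^*(x)$, $v=p(1-p)$, and $\dot p\in[0,C]$ for the derivative at $\tth$. Taylor's theorem gives
\[
|\mu(x;\tth+s)-p-\dot ps|\le Cs^2/2\qquad(|s|\le r).
\]
Take $s=\pm\dot pr/C$ and use $0\le\mu\le1$. This gives $\min(p,1-p)\ge\dot p^2r/(2C)$, so $\dot p^2\le4Cv/r$. Hence, with $q=\mu(x;\tth+s)$ and a constant $C'$,
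\[
|q-p|\le C'\bigl(|s|\sqrt v+s^2\bigr).
\]

Let $s\ne0$. Define a law $Q'$ by keeping the law of $(X,T)$, and using the label probability $q$ where $v\ge s^2$ and $p$ elsewhere. Then
\[
\chi^2(Q'\,\|\,Q_{\tth})\le4C'^2s^2,\qquad
\TV(Q_{\tth+s},Q')\le\E\bigl[|q-p|\,\ind[v<s^2]\bigr].
\]
After division by $s^2$, the last integrand is at most $2C'$. It also tends to zero pointwise as $s\to0$. If $v>0$, the indicator eventually vanishes. If $v=0$, the distribution function $\mu(x;\cdot)$ is constant on one side of $\tth$, so both derivatives vanish at $\tth$ and $q-p=o(s^2)$. By dominated convergence, $\TV(Q_{\tth+s},Q')=o(s^2)$.

Now let $s=t_m-\tth=O(m^{-1/2})$. For any events $\mathcal A_m$, the Cauchy--Schwarz inequality gives
\[
Q_{t_m}^m(\mathcal A_m)\le m\cdot o(s^2)+(1+4C'^2s^2)^{m/2}\,Q_{\tth}^m(\mathcal A_m)^{1/2}.
\]
The right side tends to zero whenever $Q_{\tth}^m(\mathcal A_m)$ does.
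\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bal}]
Write $\hat F(t)=\Pn'[T\hat w\,\ind[Y\le t]]$, $s_n=r_m+n^{-1/4}$ and $w^*=1/\pi^*$. Let $\|\cdot\|'$ be the $L_2(\Pn')$ norm. By Hoeffding's inequality and a union bound over $\mathcal T$, we have $w^*\in\mathcal W$ with probability tending to one. We work on this event.

The weights depend only on the training sample and on the pairs $(X_i,T_i)$. Conditioning on these, and using $P\mu^*=\gamma$, we get
\[
\hat F(\tth)-\gamma=H+O_P(n^{-1/2}),\qquad H=\Pn'[(T\hat w-1)\mu^*].
\]
We bound $H$ in two ways. Projection onto a convex set that contains $w^*$ does not increase the distance to $w^*$, so
\[
|H|\le\|1/\hat\pi-w^*\|'+\bigl|\Pn'[(Tw^*-1)\mu^*]\bigr|\le\varepsilon^{-2}\|\hat\pi-\pi^*\|'+O_P(n^{-1/2}).
\]
Next, let $t_m$ be a point of $m^{-1/2}\mathbb Z$ nearest to $\tth$. It belongs to $\mathcal T$ for large $n$, so the balance constraint gives
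\[
|H|\le n^{-1/4}+\varepsilon^{-1}\|\hat\mu_{t_m}-\mu^*\|'.
\]
By the conditional Markov inequality, each empirical norm is at most $O_P(1)$ times the corresponding $L_2(P)$ norm. The smaller of the two $L_2(P)$ norms is a function of the transformed training sample. It is $O_P(r_m)$ under $Q^m_{\tth}$ by assumption, and hence under $Q_{t_m}^m$ by Lemma~\ref{lem:contig}. Therefore $\hat F(\tth)-\gamma=O_P(s_n)$.

Fix $K>0$. Since $\hat w\ge1$, $\pi^*\ge\varepsilon$ and $ns_n\to\infty$, with probability tending to one
\[
\hat F(\tth+Ks_n)-\hat F(\tth)\ge\Pn'\bigl[T\,\ind[\tth<Y\le\tth+Ks_n]\bigr]\ge\varepsilon fKs_n/2 .
\]
The same lower bound holds for $\hat F(\tth)-\hat F(\tth-Ks_n)$. As $\hat F$ is nondecreasing, $|\tilde\theta-\tth|\le Ks_n$ whenever these bounds hold and $|\hat F(\tth)-\gamma|<\varepsilon fKs_n/2$. Letting $K\to\infty$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:qte}]
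\textbf{Case (a).}
We verify the conditions of Theorem~\ref{thm:transform}, with $a$ as in \eqref{eq:a}. Condition i is assumed, and condition iii is Lemma~\ref{lem:contig}. Let $F$ be the distribution function of $Y(1)$. Then $Pg_t=F(t)-\gamma$ and $P(g_t-g)^2\le|F(t)-F(\tth)|/\varepsilon$. So condition ii holds with $J=f$. Proposition~\ref{prop:bal} supplies the rough guess. Finally, $Pg^2\ge\gamma(1-\gamma)>0$, so the coverage statement of Theorem~\ref{thm:var} applies.

\textbf{Case (b).}
We have $\min(\delta_{\pi,m},\delta_{\mu,m})\le(\delta_{\pi,m}\delta_{\mu,m})^{1/2}=o_P(m^{-1/4})$. Label the data at $\tth$, condition on a training fold, and let $\hat a$ be \eqref{eq:a} with the learned nuisances. With $\delta_\pi$ and $\delta_\mu$ the errors for that fold,
\[
|P(\hat a-a)|=\bigl|P[(\pi^*/\hat\pi-1)(\mu^*-\hat\mu)]\bigr|\le\frac{\delta_\pi\delta_\mu}{\varepsilon},
\qquad
\{P(\hat a-a)^2\}^{1/2}\le\frac{\delta_\mu}{\varepsilon}+\frac{\delta_\pi}{\varepsilon^2}.
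\]
Chebyshev's inequality on each fold gives $\sqrt m(A_m[\tth]-\gamma)=\G_mg+o_P(1)$. So case (a) applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:converse}]
For each treated unit, draw $\omega$ uniformly from $[0,1]$ and set $Y=\omega+1-B$. Then $\mu(x;t)=tb(x)$ for $t\in[0,1]$. Hence $\tth=c:=\gamma/\beta\in(0,1)$ and $f=\beta$. Assumption~\ref{as:q} holds, and $Q_{\tth}\in\mathcal M$.

Let $\varphi=T(B-b)/\pi^*+b-\beta$. The function in \eqref{eq:gq} becomes $g=c\varphi+TB(\ind[\omega\le c]-c)/\pi^*$. The assumed estimator therefore satisfies
\[
\sqrt N(\hth-c)+\frac c\beta\,\G_N\varphi
=-\frac1{\beta\sqrt N}\sum_{i=1}^N\frac{T_iB_i}{\pi^*(X_i)}\bigl(\ind[\omega_i\le c]-c\bigr)+o_P(1).
\]
Given the original sample, the conditional law of the right side converges weakly, in probability, to a centered normal law. So a conditional median $\bar\theta$ of $\hth$ given the original sample satisfies
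\[
\sqrt N(\bar\theta-c)=-(c/\beta)\,\G_N\varphi+o_P(1).
\]
By the delta method, $\sqrt N(\gamma/\bar\theta-\beta)=\G_N\varphi+o_P(1)$.
\end{proof}

\end{document}
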